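# Multiplier Spaces and Universal Exact Penalization for General Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the set of multipliers must be if one augmented Lagrangian is to give an exact penalty representation for every problem that is bounded below and lower semicontinuous at the base point. We consider valley-at-zero couplings that are continuous at a nonisolated base point with a countable neighborhood base. A Banach space of multipliers carries such a universal coupling, convex and lower semicontinuous in the multiplier, if and only if it is not a Grothendieck space. Thus $c_0$ and $\ell_1$ do, while Hilbert spaces and $\ell_\infty$ do not. For separable metrizable multiplier spaces the obstruction is the Menger property, and for bare sets the threshold is the dominating number. We also show that a separable Banach space can provide bounded continuous prices on $\mathbb R^m$ that are universal at almost every base point if and only if its dual is nonseparable. Here "almost" cannot be removed.

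**Keywords** General augmented Lagrangian · Exact penalty representation · Abstract convexity · Grothendieck space · Asplund space · Menger property

## 1 Introduction

Augmented Lagrangians close the duality gap of nonconvex problems under weak assumptions, but exact penalization needs more. Rockafellar and Wets [1, Theorem 11.61] characterized exact penalty representations by a growth condition on the perturbation function. Huang and Yang [2] and Burachik and Rubinov [3] extended this criterion to wider classes of Lagrangians. Burachik et al. [4] proved it for a general valley-at-zero coupling, whose multipliers range over an arbitrary set $Y$.

The growth condition is a form of calmness, and it restricts the problem; see Burke [5] and Dolgopolik [6, 7]. For analytic data it can be met by lowering the order of the penalty, see Warga [8]. In the duality of Gould [9] and Tind and Wolsey [10], it is avoided by taking entire price functions as dual variables.

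The framework of [4] spans the range between these approaches, because both $Y$ and the coupling are free. In the present paper we ask for which $Y$ this freedom can remove the growth condition altogether. We call a coupling *universal* if it yields an exact penalty representation for every problem that is bounded below and satisfies the semicontinuity hypotheses of [4]. A penalty that jumps at the base point is trivially universal, so we are interested in couplings that are continuous there.

For a nonisolated base point with a countable neighborhood base, Theorems 4.1 and 4.2 give the following answer, where lsc means lower semicontinuous.

| Structure of $Y$ | Dependence of the coupling on $y$ | A continuous universal coupling exists iff |
|---|---|---|
| set | arbitrary | $\operatorname{card}Y\ge\mathfrak d$ |
| separable metrizable space | lsc | $Y$ is not Menger |
| Banach space | convex and lsc | $Y$ is not Grothendieck |
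| separable Banach space | convex and lsc | $Y$ is not reflexive |

For scalar perturbations, the negative statements are already witnessed by convex $C^\infty$ programs with one variable. In the positive Banach case the coupling can be taken linear in the dual variables, and the dual problem then has a global error bound whose constant does not depend on the primal problem.

The criteria in [1–7] concern a given Lagrangian and a given problem, whereas these statements quantify over both. We know of no earlier characterization of this kind. The closest impossibility result we know is due to Steinwart [11]: no reproducing kernel Hilbert space contains all continuous functions on an uncountable compact metric space. Exact penalization asks only for support from below at one point, and we show that a Hilbert space of continuous functions fails even at that. Our tools come from classical Banach space theory and topology, and we credit them where they are used.

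The paper is organized as follows. Section 2 fixes the setting. Section 3 gives a necessary and sufficient condition for a convex coupling to be universal. Section 4 characterizes the multiplier spaces. In Sect. 5 one family of prices must serve many base points, and separability of the dual space becomes the obstruction. Section 6 constructs an exact multiplier from a sub-optimal path, and Sect. 7 contains examples.

## 2 Statement of the Question and Basic Assumptions

Let $X$ and $Z$ be Hausdorff spaces, let $0\in Z$ be a base point, and let $Y$ be a nonempty set. Neighborhoods are neighborhoods of $0$, and $V^c:=Z\setminus V$. Banach spaces are real, and usc means upper semicontinuous.

A *problem* is a function $f:X\times Z\to\bar{\mathbb R}$ for which the objective $\varphi:=f(\cdot,0)$ is proper. Its perturbation function is $\beta(z):=\inf_x f(x,z)$.

Given $\rho:Z\times Y\times\mathbb R_+\to\mathbb R$, we always write $p:=-\rho$. We call $\rho$ a *coupling* if it satisfies the two conditions of [4]:

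($C_1$) For all $(y,r)$, the function $p(\cdot,y,r)$ is lsc at $0$ and $p(0,y,r)=0$.

($C_2$) For every neighborhood $V$ and all $(y,\bar r)$, the quantity $\inf_{z\in V^c}\{p(z,y,r)-p(z,y,\bar r)\}$ is positive for $r>\bar r$ and tends to $\infty$ as $r\to\infty$.

In particular, $p$ is nondecreasing in $r$. The augmented Lagrangian and the dual function are
$$\ell(x,y,r):=\inf_z\{f(x,z)+p(z,y,r)\},\qquad q(y,r):=\inf_z\{\beta(z)+p(z,y,r)\}\le\beta(0).$$
A multiplier $y$ *supports an exact penalty representation* if, for all large $r$, we have $q(y,r)=\beta(0)$ and $\operatorname{argmin}\ell(\cdot,y,r)=\operatorname{argmin}\varphi$. We then call $y$ *exact*.

**Proposition 2.1** ([4, Theorem 3.3]) *Let $\rho$ be a coupling, and let $\beta$ and all the functions $f(x,\cdot)$ be lsc at $0$. If $q(y,r)>-\infty$ and $\beta+p(\cdot,y,r)\ge\beta(0)$ on some neighborhood, then $y$ is exact.*

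**Definition 2.1** Let $\mathcal P$ be the class of problems, with $X$ arbitrary, such that $f$ is bounded below and $\beta$ and all the functions $f(x,\cdot)$ are lsc at $0$. A coupling is *universal* iff every problem in $\mathcal P$ has an exact multiplier.

For $Z=\mathbb R^m$, the class $\mathcal P$ contains every feasible program with continuous data on a compact set, perturbed in the right-hand sides of its $m$ constraints. Taking $X$ to be a point, we also see that every bounded function on $Z$ that is lsc at $0$ is the perturbation function of a problem in $\mathcal P$.

The coupling with $p(z,y,r)=r$ for $z\ne0$ is universal, but it merely restates the constraint. To exclude it, we call a coupling *continuous* if it satisfies:

($C_3$) For all $(y,r)$, the function $p(\cdot,y,r)$ is continuous at $0$.

When $Y$ is a closed convex subset of a Banach space, we call a coupling *convex* if each $\rho(z,\cdot,r)$ is convex and lsc. The dual function is then concave and usc in $y$.

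An *augmenting function* is a function $\sigma:Z\to\mathbb R_+$ with $\sigma(0)=0$ and $\inf_{V^c}\sigma>0$ for every neighborhood $V$.

**Remark 2.1** If a continuous coupling exists, then $\sigma:=p(\cdot,y,1)-p(\cdot,y,0)$ is an augmenting function that is continuous at $0$. The sets $\{\sigma<1/n\}$ then form a neighborhood base. Conversely, a base $Z=V_0\supset V_1\supset\cdots$ gives such an augmenting function, namely $\sigma(z):=\inf\{2^{-n}:z\in V_n\}$. Hence nothing is lost by assuming a countable base when ($C_3$) is imposed.

## 3 A Criterion for Universal Exact Penalization

In this section $Z$ is any Hausdorff space and ($C_3$) is not assumed. We start with a domination lemma. Its summation argument is in the spirit of Bishop's construction of peak functions [12].

**Lemma 3.1** *Let $B$ be a closed bounded convex subset of a Banach space, let $c,M>0$, and let $h:Z\times B\to\mathbb R$. Assume that*

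(a) *each $h(z,\cdot)$ is concave and usc, and each $h(\cdot,y)$ is lsc at $0$ with $h(0,y)=0$;*

(b) *for every neighborhood $V$ there is $y\in B$ with $h(\cdot,y)\ge c$ on $V^c$ and $h(\cdot,y)\ge-M$ on $Z$.*

*If $g:Z\to[0,c/2]$ is continuous at $0$ and $g(0)=0$, then $h(\cdot,y)\ge g$ on $Z$ for some $y\in B$.*

*Proof* First we show that (b) holds with any $\varepsilon>0$ in place of $M$. Take an integer $L\ge2M/\varepsilon$ and put $W_1:=V$. For $i=1,\dots,L$, let $u_i$ be given by (b) for $W_i$, and choose a neighborhood $W_{i+1}\subset W_i$ on which $h(\cdot,u_i)\ge-\varepsilon/2$.

A point $z$ lies in $W_i\setminus W_{i+1}$ for at most one $i$, and $h(z,u_i)\ge-\varepsilon/2$ for all other $i$. By concavity, the average $u$ of the $u_i$ satisfies $h(\cdot,u)\ge-\varepsilon/2-M/L\ge-\varepsilon$ on $Z$, and $h(\cdot,u)\ge c$ on $V^c$.

Now put $\varepsilon_k:=c\,2^{-k-1}$ and $V_0:=Z$. For $k\ge1$, choose a neighborhood $V_k\subset V_{k-1}$ on which $g\le\varepsilon_k$ and $h(\cdot,y_j)\ge-\varepsilon_k$ for $1\le j<k$. Then choose $y_k\in B$ with $h(\cdot,y_k)\ge c$ on $V_k^c$ and $h(\cdot,y_k)\ge-\varepsilon_k$ on $Z$.

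Let $y:=\sum_{j\ge1}2^{-j}y_j\in B$. Concavity and upper semicontinuity give $h(z,y)\ge\sum_j2^{-j}h(z,y_j)$. If $z\in V_k\setminus V_{k+1}$ with $k\ge0$, then
$$h(z,y)\ge-\varepsilon_k+c\sum_{j>k}2^{-j}=\varepsilon_k\ge g(z).$$
If $z$ lies in every $V_k$, then $g(z)=0$ and $h(z,y_j)\ge0$ for all $j$. □

The next theorem is a uniform boundedness principle for exact penalization. Either one ball of multipliers serves all problems, or the dual values can approach the optimal value arbitrarily slowly.

**Theorem 3.1** *Let $Y$ be a Banach space. A convex coupling is universal if and only if it satisfies:*

($C_4$) *There are $c,R>0$ such that, for every neighborhood $V$, some $y$ with $\|y\|\le R$ satisfies $p(\cdot,y,R)\ge c$ on $V^c$ and $p(\cdot,y,R)\ge-R$ on $Z$.*

*More precisely:*

(i) *If ($C_4$) holds, then every problem in $\mathcal P$ has an exact multiplier of norm at most $R$.*

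(ii) *If ($C_4$) fails, then for every nonincreasing null sequence $\{\tau_k\}\subset(0,1]$ there is a problem in $\mathcal P$ such that, for all $k\ge1$,*
$$q(y,r)<\beta(0)-\tau_k\quad\text{whenever }\|y\|\le k\text{ and }r\le k.$$

*Proof* (i) Apply Lemma 3.1 to $h:=p(\cdot,\cdot,R)$, the ball of radius $R$, and
$$g:=\min\{c/2,\max\{0,\beta(0)-\beta\}\}.$$
We obtain $y$ with $p(\cdot,y,R)\ge g\ge0$, so that $q(y,R)>-\infty$. Since $g\ge\beta(0)-\beta$ near $0$, Proposition 2.1 shows that $y$ is exact.

(ii) Let $V_k$ be a neighborhood for which ($C_4$) fails with $c=\tau_k$ and $R=k$. Smaller neighborhoods have the same property, so we may assume that $Z=:V_0\supset V_1\supset\cdots$. Put $\beta:=-2\tau_k$ on $V_{k-1}\setminus V_k$, and $\beta:=0$ on $\bigcap_kV_k$. This function is bounded and lsc at $0$, and $\beta(0)=0$.

Suppose that $\|y\|\le k$, $r\le k$ and $q(y,r)\ge-\tau_k$. Then $p(\cdot,y,k)\ge-\beta-\tau_k$. The right-hand side is at least $\tau_k$ on $V_k^c$ and at least $-k$ on $Z$. This contradicts the choice of $V_k$. In particular, this problem has no exact multiplier. □

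## 4 Multiplier Spaces

Throughout this section, $0$ is not isolated and has a countable neighborhood base. We fix an augmenting function $\sigma$ that is continuous at $0$, and distinct points $z_n\neq0$ converging to $0$.

All our negative results come from the following lemma. For a continuous coupling, define
$$G_{k,n}:=\{y\in Y:\ p(z_i,y,k)<1/k\ \text{ for some } i\le n\}. \tag{1}$$
For each $k$ these sets increase with $n$, and they cover $Y$ by ($C_3$).

**Lemma 4.1** *If a continuous coupling is universal, then for every sequence $\{n_k\}$ of positive integers some $y$ belongs to only finitely many of the sets $G_{k,n_k}$.*

*When $Z=\mathbb R$ and $z_n=1/n$, the conclusion holds as soon as there is an exact multiplier for each problem in $\mathcal P$ of the form*
$$\text{minimize }-x\quad\text{subject to}\quad g(x)\le z,\quad x\in[0,1], \tag{2}$$
*with $g$ convex and of class $C^\infty$.*

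*Proof* We may assume that $\{n_k\}$ is strictly increasing, and we put $n_0:=0$. Let $\beta(z_i):=-1/k$ for $n_{k-1}<i\le n_k$, and $\beta:=0$ elsewhere. Each set $\{\beta\le-1/k\}$ is finite and omits $0$, so $\beta$ is lsc at $0$. Moreover,
$$\beta(0)=0,\qquad\beta(z_i)\le-1/k\quad\text{for } i\le n_k. \tag{3}$$
Take $(y,r)$ with $q(y,r)=0$. For $k\ge r$ and $i\le n_k$ we get $p(z_i,y,k)\ge-\beta(z_i)\ge1/k$. Hence $y\notin G_{k,n_k}$ for all $k\ge r$.

For the second statement it suffices to realize (3) by a problem (2). Let $\chi$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and has $\chi(1)=1$. Put
$$g(x):=\sum_{j\ge1}\frac{2^{-j}}{n_j}\,\chi\Big(x-\frac1{j+1}\Big).$$
Then $g$ is convex and $C^\infty$, $g(0)=0$, $g>0$ on $(0,1]$, and $g(1/k)\le1/n_k$. This gives (3). The problem belongs to $\mathcal P$ by compactness. □

A Banach space $Y$ is a *Grothendieck space* if every weak\* null sequence in $Y^*$ is weakly null. Reflexive spaces and $\ell_\infty$ are Grothendieck spaces, and separable Grothendieck spaces are reflexive; see González and Kania [13]. We can now state the main result.

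**Theorem 4.1** *For a Banach space $Y$, the following assertions are equivalent:*

(i) *There is a continuous convex universal coupling on $Z\times Y\times\mathbb R_+$.*

(ii) *$Y$ is not a Grothendieck space.*

(iii) *There are $K>0$ and a bounded weak\* continuous map $\Psi:\mathbb R_+\to Y^*$ with $\Psi(0)=0$ such that the coupling given by*
$$p(z,y,r)=\langle\Psi(\sigma(z)),y\rangle+r\sigma(z) \tag{4}$$
*has the following property. For every problem with $\beta$ lsc at $0$, and every $(y,r)$ with $q(y,r)>-\infty$, there is $y'\in Y$ with*
$$q(y',r)=\beta(0)\quad\text{and}\quad\|y'-y\|\le K\big(\beta(0)-q(y,r)\big). \tag{5}$$

*Proof* (i) ⇒ (ii). Suppose that each ball $\{\|y\|\le k\}$ were contained in some $G_{k,n_k}$. Then every $y$ would lie in all but finitely many of these sets, contrary to Lemma 4.1. Hence there are $k$ and points $y_N$ such that
$$\|y_N\|\le k,\qquad p_n(y_N)\ge1/k\quad\text{for all } n\le N,$$
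where $p_n:=p(z_n,\cdot,k)$.

Each $p_n$ is finite, concave and usc on a Banach space, and is therefore continuous. Let $\phi_n\in Y^*$ be a supergradient at the origin, so that
$$\langle\phi_n,y\rangle\ge p_n(y)-p_n(0)\quad\text{for all } y\in Y.$$
By ($C_3$), the right-hand side tends to $0$. Applying this to $y$ and $-y$ shows that $\{\phi_n\}$ is weak\* null.

Let $\xi\in Y^{**}$ be a weak\* cluster point of $\{y_N\}$. Then $\xi(\phi_n)\ge1/k-p_n(0)$ for every $n$, and the right-hand side tends to $1/k$. Thus $\{\phi_n\}$ is not weakly null.

(ii) ⇒ (iii). Take a weak\* null sequence $\{\phi_n\}_{n\ge0}$ that is not weakly null. It is bounded. After passing to a subsequence, we find $\xi\in Y^{**}$ with $\xi(\phi_n)\ge2$ for all $n$. Put $\kappa:=\|\xi\|$. By Goldstine's theorem, for each $N$ there is $u\in Y$ with $\|u\|\le\kappa$ and $\langle\phi_n,u\rangle\ge1$ for all $n\le N$.

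Define $\Psi(0):=0$ and $\Psi(2^{-n}):=\phi_n$. Extend $\Psi$ affinely to each interval $[2^{-n-1},2^{-n}]$, and by the constant $\phi_0$ to $[1,\infty)$. Then $\Psi$ is bounded, norm continuous on $(0,\infty)$, and weak\* continuous at $0$. Moreover,
$$\text{for every }\eta>0\text{ there is }u\text{ with }\|u\|\le\kappa\text{ and }\langle\Psi(t),u\rangle\ge1\text{ for all }t\ge\eta. \tag{6}$$
Therefore $h(z,u):=\langle\Psi(\sigma(z)),u\rangle$ satisfies the hypotheses of Lemma 3.1 on the ball of radius $\kappa$, with $c=1$ and $M=\kappa\sup\|\Psi\|$.

Let $\gamma:=\beta(0)-q(y,r)$. If $\gamma=0$, take $y':=y$. Otherwise, the function
$$g:=\frac1{2\gamma}\max\{0,\ \beta(0)-\beta-p(\cdot,y,r)\}$$
takes values in $[0,1/2]$, vanishes at $0$, and is continuous there. Lemma 3.1 gives $u$ with $\|u\|\le\kappa$ and $h(\cdot,u)\ge g$. Then $y':=y+2\gamma u$ satisfies $\beta+p(\cdot,y',r)\ge\beta(0)$ on $Z$. This is (5) with $K=2\kappa$.

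(iii) ⇒ (i). Formula (4) defines a continuous convex coupling. For a problem in $\mathcal P$ we have $q(0,1)>-\infty$. Hence (5) and Proposition 2.1 provide an exact multiplier. □

Next we drop the linear structure. The *dominating number* $\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$ such that every sequence is eventually majorized by some member. Allowing finite modifications of the members shows that "eventually" may be replaced by "everywhere". One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$.

A topological space is *Menger* if, given a sequence of open covers, one can choose a finite subfamily of each so that the chosen sets together cover the space. Every $\sigma$-compact space is Menger, and the converse holds for Polish spaces. This fact and the link between such covers and dominating families are due to Hurewicz [14, 15].

**Theorem 4.2**

(i) *A set $Y$ carries a continuous universal coupling if and only if $\operatorname{card}Y\ge\mathfrak d$.*

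(ii) *A Menger space $Y$ carries no continuous universal coupling for which all the functions $\rho(z,\cdot,r)$ are lsc.*

(iii) *A separable metrizable space $Y$ that is not Menger carries a continuous universal coupling for which all the functions $\rho(z,\cdot,r)$ are continuous.*

*Proof* We begin with the negative statements. Given a continuous universal coupling, put $\nu_y(k):=\min\{n:y\in G_{k,n}\}$. By Lemma 4.1, every sequence is eventually majorized by some $\nu_y$. Hence $\operatorname{card}Y\ge\mathfrak d$.

In the situation of (ii), the sets (1) are open. Split $\mathbb N$ into infinitely many infinite sets, and apply the Menger property to the covers $\{G_{k,n}\}_n$ with $k$ in each of them. We obtain $\{n_k\}$ such that every $y$ lies in infinitely many $G_{k,n_k}$. This contradicts Lemma 4.1.

For the positive statements, suppose that we have functions $N_k:Y\to\mathbb R_+$ such that
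$$\text{for every }\{n_k\}\text{ there is }y\text{ with }N_k(y)\ge n_k\text{ for all }k. \tag{7}$$
Then
$$p(z,y,r):=r\sigma(z)+\sum_{k\ge1}2^{-k}\min\{1,N_k(y)\sigma(z)\}$$
defines a continuous coupling with $p\ge0$. It is continuous in $y$ if the $N_k$ are.

Given a problem in $\mathcal P$, choose a strictly increasing sequence $\{n_k\}$ with $\beta\ge\beta(0)-2^{-k}$ on $\{\sigma<1/n_k\}$. Take $y$ from (7). If $1/n_{k+1}\le\sigma(z)<1/n_k$, then $p(z,y,1)\ge\sum_{j>k}2^{-j}=2^{-k}$. Thus $\beta+p(\cdot,y,1)\ge\beta(0)$ on $\{\sigma<1/n_1\}$, and $y$ is exact by Proposition 2.1.

If $\operatorname{card}Y\ge\mathfrak d$, then (7) can be arranged by the definition of $\mathfrak d$. In case (iii), passing to countable subcovers and finite unions gives increasing open covers $\{H_{k,n}\}_n$ with $\bigcup_kH_{k,n_k}\ne Y$ for every $\{n_k\}$. Let $\{\theta_{k,n}\}_n$ be a locally finite partition of unity with $\theta_{k,n}=0$ outside $H_{k,n}$. The function $N_k:=\sum_n n\,\theta_{k,n}$ is continuous and exceeds $n$ outside $H_{k,n}$. This gives (7). □

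The next corollary covers sign restrictions and other convex constraints on the multipliers.

**Corollary 4.1** *A Banach space is reflexive if and only if none of its closed convex subsets carries a continuous convex universal coupling.*

*Proof* A closed convex subset of a reflexive space is $\sigma$-compact in the weak topology, and convex lsc functions on it are weakly lsc. Hence Theorem 4.2(ii) applies. A nonreflexive space has a separable nonreflexive closed subspace, to which Theorem 4.1 applies. □

**Remark 4.1** One motivation of [4] is the weak topology of an infinite dimensional Banach space $Z$. By Remark 2.1, it admits no coupling that is weakly continuous at $0$. One can, however, use couplings for the norm topology and require exactness only for those problems in $\mathcal P$ whose semicontinuity hypotheses hold weakly. Theorems 4.1 and 4.2 remain true in this setting, because the function $\beta$ constructed first in Lemma 4.1 is lsc at $0$ in every Hausdorff topology.

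## 5 Moving the Base Point

Let $Z=\mathbb R^m$, with Euclidean norm $|\cdot|$. Translating (4) gives a universal coupling at any base point $b$, but its linear part then depends on $b$. In abstract convexity it is natural to use the same elementary functions at all points.

We therefore fix a bounded weak\* continuous map $\Phi:\mathbb R^m\to Y^*$, called a *price map*, and put
$$p_b(z,y,r):=\langle\Phi(b)-\Phi(z),y\rangle+r|z-b|.$$
This defines a continuous convex coupling with base point $b$. Let $U(\Phi)$ be the set of $b$ at which it is universal.

**Lemma 5.1** *We have $b\in U(\Phi)$ if and only if there are $c,\delta>0$ such that, for each $\eta\in(0,\delta)$, some $y$ with $\|y\|\le1$ satisfies*
$$\langle\Phi(b)-\Phi(z),y\rangle\ge c\quad\text{whenever }\eta\le|z-b|\le\delta. \tag{8}$$
*In particular, $\Phi$ is not norm continuous at any point of $U(\Phi)$. Adding a price map that is norm continuous at $b$ does not affect whether $b\in U(\Phi)$.*

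*Proof* We use Theorem 3.1. If ($C_4$) holds with constants $c_0$ and $R$, then dividing its multiplier by $R$ gives (8) with $c=\delta=c_0/(2R)$. Conversely, let $M:=2\sup\|\Phi\|$. Then (8) gives ($C_4$) with the same $c$ and $R:=\max\{1,M,(M+c)/\delta\}$.

Condition (8) forces $\|\Phi(z)-\Phi(b)\|\ge c$ for $0<|z-b|\le\delta$, which excludes norm continuity at $b$. The last assertion follows by halving $c$ and decreasing $\delta$. □

We will use three published results.

(R1) *Stegall* [16, Theorem 1]. Let $Y$ be separable with nonseparable dual, and let $\Delta:=\{0,1\}^{\mathbb N}$. There is a weak\* continuous map $\omega\mapsto\phi_\omega$ from $\Delta$ to the unit sphere of $Y^*$ with the following property. For each cylinder $A\subset\Delta$, determined by an initial word, there is $y_A$ with $\|y_A\|\le2$ and $|\langle\phi_\omega,y_A\rangle-1_A(\omega)|\le1/4$ for all $\omega$.

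(R2) *Pełczyński* [17]. A separable Banach space containing an isomorphic copy of $\ell_1$ has $C[0,1]$ as a quotient. By Milutin's theorem (see [18, Chap. 4]), $C[0,1]$ may be replaced by $C(L)$ for any uncountable compact metric space $L$.

(R3) *James* [19], *Lindenstrauss and Stegall* [20]. A *segment* of the dyadic tree is a finite or infinite chain of consecutive nodes. For a finitely supported function $y$ on the tree, put $S^*(y):=\sum_{s\in S}y(s)$. The James tree space $JT$ is the completion under the norm
$$\|y\|:=\sup\Big(\sum_iS_i^*(y)^2\Big)^{1/2},$$
where the supremum runs over finite families of disjoint segments. It is separable, its dual is nonseparable, and the functionals $S^*$ span a norm dense subspace of $JT^*$.

**Theorem 5.1** *Let $Y$ be a separable Banach space.*

(i) *If $Y$ is reflexive, then $U(\Phi)=\emptyset$ for every price map. Otherwise, every countable subset of $\mathbb R^m$ equals $U(\Phi)$ for some price map.*

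(ii) *If $Y^*$ is separable, then $U(\Phi)$ is countable for every price map. Otherwise, $\mathbb R^m\setminus U(\Phi)$ is Lebesgue null for some price map.*

(iii) *If $Y$ contains an isomorphic copy of $\ell_1$, then $U(\Phi)=\mathbb R^m$ for some price map.*

*Proof* (i) The reflexive case follows from Theorem 4.1. Otherwise $Y$ is not a Grothendieck space, and we take the map $\Psi$ constructed in the proof of that theorem. For distinct points $b_i$, put $\Phi(z):=-\sum_i2^{-i}\Psi(|z-b_i|)$. The series converges uniformly, and its $i$th term is norm continuous away from $b_i$. By (6) and Lemma 5.1, $U(\Phi)=\{b_i\}_i$.

(ii) If $b\in U(\Phi)$, then (8) shows that $(b,\Phi(b))$ is an isolated point of the graph of $\Phi$ for the norm topology. If $Y^*$ is separable, there are only countably many such points.

Suppose now that $Y^*$ is nonseparable, and let $F\subset\mathbb R^m$ be nonempty, compact and totally disconnected. We construct a price map $\Phi_F$, bounded by $1$, that is norm continuous off $F$ and satisfies (8) at every $b\in F$. The construction is a variant of Dugundji's extension formula [21].

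The compact metrizable space $F\times(\mathbb N\cup\{\infty\})$ is totally disconnected, so we may regard it as a subspace of $\Delta$. Take a locally finite continuous partition of unity $\{\theta_j\}$ on $\mathbb R^m\setminus F$, with nonempty compact supports $T_j\subset\mathbb R^m\setminus F$ satisfying $\operatorname{diam}T_j\le\operatorname{dist}(T_j,F)$. Let $a_j\in F$ be a point nearest to $T_j$. Then $|z-a_j|\le2\operatorname{dist}(z,F)$ for $z\in T_j$. With $\phi$ as in (R1), define
$$\Phi_F(z):=\phi_{(z,\infty)}\quad\text{for } z\in F,\qquad\Phi_F(z):=\sum_j\theta_j(z)\,\phi_{(a_j,j)}\quad\text{for } z\notin F.$$
This map is norm continuous off $F$.

Let $P(z)\subset\Delta$ be the set of indices that occur with positive weight in $\Phi_F(z)$. We claim that, for $b\in F$, any bounded sequence $\{w_n\}$ and any $\pi_n\in P(w_n)$,
$$w_n\to b\iff\pi_n\to(b,\infty). \tag{9}$$
This is clear along the terms with $w_n\in F$. Along the other terms, $\pi_n=(a_{j_n},j_n)$. Each $T_j$ has positive distance from $F$, and each compact subset of $\mathbb R^m\setminus F$ meets only finitely many $T_j$. Hence $j_n\to\infty$ if and only if $\operatorname{dist}(w_n,F)\to0$. In that case $|w_n-a_{j_n}|\to0$, which proves (9).

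The forward implication in (9) shows that $\Phi_F$ is weak\* continuous at $b$. The reverse implication shows that, for each $\eta\in(0,1)$, some cylinder $A$ contains $(b,\infty)$ and misses $P(z)$ whenever $\eta\le|z-b|\le1$. For such $z$,
$$\langle\Phi_F(b)-\Phi_F(z),y_A/2\rangle\ge\tfrac12\big(\tfrac34-\tfrac14\big)=\tfrac14.$$
This is (8).

The set of points whose coordinates are all irrational is totally disconnected and has null complement. By inner regularity, it contains disjoint nonempty compact sets $F_i$ whose union has null complement. Put $\Phi:=\sum_i2^{-i}\Phi_{F_i}$. At a point of $F_i$, the sum of the other terms is norm continuous. Lemma 5.1 gives $\bigcup_iF_i\subset U(\Phi)$.

(iii) By (R2), there is a bounded linear surjection $T:Y\to C(\mathbb R^m\cup\{\infty\})$. Define $\langle\Phi(z),y\rangle:=(Ty)(z)$. By the open mapping theorem, the functions $\max\{0,1-|\cdot-b|/\eta\}$ have uniformly bounded preimages. This gives (8) at every $b$. □

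The next theorem shows that the exceptional null set in (ii) cannot be removed in general. The obstruction is the connectedness of balls in $\mathbb R^m$.

**Theorem 5.2** *Every weak\* continuous map $\Phi:\mathbb R^m\to JT^*$ is norm continuous on a residual set. Consequently, for $Y=JT$, the set $U(\Phi)$ is meager for every price map.*

*Proof* Let $e_s$ be the unit vector at the node $s$, and let $|s|$ be its level. The definition of the norm gives
$$\Big\|\sum_i\lambda_iS_i^*\Big\|\le\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad\sum_{|s|=n}\langle\psi,e_s\rangle^2\le\|\psi\|^2, \tag{10}$$
for disjoint segments $S_i$ and for $\psi\in JT^*$.

Let $N\in\mathbb N$, let $v$ be a rational combination of the coordinate functionals of levels below $N$, and let $\lambda=(\lambda_t)_{|t|=N}$ be rational. Denote by $D_\varepsilon(N,v,\lambda)$ the set of $\psi\in JT^*$ such that
$$\Big\|\psi-v-\sum_{|t|=N}\lambda_tS_t^*\Big\|\le\varepsilon$$
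for some infinite segments $S_t$ starting at $t$. The functionals of the infinite segments starting at a given node form a weak\* compact set, so $D_\varepsilon(N,v,\lambda)$ is weak\* compact. Finitely many distinct branches are disjoint from some level on. Hence, by (R3), these countably many sets cover $JT^*$ for each $\varepsilon>0$.

Fix $\varepsilon>0$ and an open ball $O\subset\mathbb R^m$. Baire's theorem gives an open ball $O_1\subset O$ that is mapped into some $D_\varepsilon(N,v,\lambda)$. Put $\varepsilon':=2^{-N/2}\varepsilon$. A second application gives an open ball $O_2\subset O_1$ that is mapped into some $D_{\varepsilon'}(N',v',\lambda')$. For $z\in O_2$, choose segments $S_t(z)$, $|t|=N'$, witnessing the latter inclusion. Call $t$ *small* if $|\lambda'_t|\le2\varepsilon'$, and *large* otherwise.

Fix $z\in O_2$ and $n\ge\max\{N,N'\}$. By (10), the vector $(\langle\Phi(z),e_s\rangle)_{|s|=n}$ is within Euclidean distance $\varepsilon$ of a vector with at most $2^N$ nonzero entries. It is also within $\varepsilon'$ of a vector that carries the numbers $\lambda'_t$ at distinct nodes. Splitting the small coefficients according to the support of the first of these two vectors, we obtain
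$$\Big(\sum_{t\text{ small}}(\lambda'_t)^2\Big)^{1/2}\le(\varepsilon+\varepsilon')+2\varepsilon'\,2^{N/2}\le4\varepsilon. \tag{11}$$

Let $t$ be large, and let $s$ be a node extending $t$. On $O_2$, the continuous function $z\mapsto\langle\Phi(z),e_s\rangle$ is within $\varepsilon'$ of $\lambda'_t$ if $s\in S_t(z)$, and within $\varepsilon'$ of $0$ otherwise. These two closed intervals are disjoint, and $O_2$ is connected. Therefore $S_t(z)$ does not depend on $z\in O_2$.

By (10) and (11), $\Phi(O_2)$ lies within distance $5\varepsilon$ of the fixed functional $v'+\sum_{t\text{ large}}\lambda'_tS_t^*$. Thus the norm oscillation of $\Phi$ is at most $10\varepsilon$ on a dense open set. Taking $\varepsilon=1/k$ for $k\in\mathbb N$ proves the first assertion. The second follows from Lemma 5.1. □

**Remark 5.1** The spaces $\ell_2$, $c_0$, $JT$ and $\ell_1$ show four different behaviors. At best, $U(\Phi)$ is respectively empty, countable, meager with null complement, and all of $\mathbb R^m$. We do not characterize the spaces for which $U(\Phi)=\mathbb R^m$ is possible.

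## 6 A Sub-optimal Path with Convergent Multipliers

Dolgopolik [22] showed, for a broad class of augmented Lagrangian methods, that the multipliers and penalty parameters can remain bounded only if a dual solution exists. We now give a scheme that keeps the penalty parameter fixed and converges in norm to a dual solution, with no calmness assumption. As in [4, Sect. 4], the subproblems are solved globally up to a tolerance. We make no claim about their cost.

Here $Z$ is any Hausdorff space and $\sigma$ is any augmenting function. For instance, $\sigma$ may be the norm of a Banach space carrying its weak topology. Let $Y$ be the nonnegative cone of $\ell_1$, with unit vectors $e_j$, and put
$$p(z,y,r):=r\sigma(z)+\sum_{j\ge1}y_j\min\{1,2^j\sigma(z)\}.$$
This defines a coupling, which is continuous if $\sigma$ is continuous at $0$.

Fix $r\ge0$ and summable tolerances $\varepsilon_j>0$, and start from $y^0:=0$. At stage $j\ge1$, try $y:=y^{j-1}+i\varepsilon_je_j$ for $i=0,1,2,\dots$. At each trial, find $(x,z)$ with
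$$f(x,z)+p(z,y,r)\le q(y,r)+\varepsilon_j. \tag{12}$$
Accept the first trial with $\sigma(z)<2^{-j}$, and call it $(x^j,z^j,y^j)$.

**Theorem 6.1** *Assume that $\beta$ is lsc at $0$ and $q(0,r)>-\infty$. Put $\gamma:=\beta(0)-q(0,r)$.*

(i) *Every stage is finite, and $\{y^j\}$ converges in $\ell_1$ to some $y^*$ with*
$$q(y^*,r)=\beta(0),\qquad\|y^*\|_1\le\gamma+2\sum_j\varepsilon_j.$$
*Every $y$ with $q(y,r)=\beta(0)$ has $\|y\|_1\ge\gamma$.*

(ii) *If $f$ is lsc at $(x,0)$ for every $x$, then $y^*$ is exact and every cluster point of $\{x^j\}$ minimizes $\varphi$.*

*Proof* Write $q(y):=q(y,r)$. This function is nondecreasing in each coordinate. If trial $i$ of stage $j$ is rejected, then $\min\{1,2^j\sigma(z)\}=1$, and (12) gives
$$q(y^{j-1})+i\varepsilon_j\le q(y^{j-1}+i\varepsilon_je_j)+\varepsilon_j. \tag{13}$$
Since $q(0)\le q\le\beta(0)$, the stage is finite.

Applying (13) to the last rejected trial yields
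$$\|y^j-y^{j-1}\|_1\le q(y^j)-q(y^{j-1})+2\varepsilon_j.$$
This inequality is trivial if no trial is rejected. Summing over $j$ proves convergence and the bound on $\|y^*\|_1$.

Since $p\ge0$, (12) also gives
$$\beta(z^j)\le f(x^j,z^j)\le q(y^*)+\varepsilon_j\le\beta(0)+\varepsilon_j. \tag{14}$$
We have $z^j\to0$, because $\sigma(z^j)\to0$. Lower semicontinuity of $\beta$ now gives $q(y^*)=\beta(0)$. The last assertion of (i) follows from $q(y)\le q(0)+\|y\|_1$.

For (ii), exactness follows from Proposition 2.1. If a subnet of $\{x^j\}$ converges to $x^*$, then (14) gives $f(x^*,0)\le\beta(0)$. □

## 7 Examples of Augmented Lagrangians

In these examples, $Z$ and $\sigma$ are as in Sect. 4.

**Example 7.1** Let $Z$ be a normed space, $Y=Z^*$ and $\rho(z,y,r)=\langle y,z\rangle-r\sigma(z)$. This includes the proximal, sharp and lower order Lagrangians of [1, 2]. Since $\sup_{\|y\|\le R}p(z,y,R)\to0$ as $z\to0$, condition ($C_4$) fails for every $\sigma$, and Theorem 3.1(ii) applies. Thus, even when $Z^*$ is not a Grothendieck space, the bilinear pairing cannot serve as the first term of (4).

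**Example 7.2** Consider the couplings $s(\nu_\eta(z),-r\sigma_\mu(z))$ of [3], or any other couplings in the sense of [4]. Suppose that they satisfy ($C_3$) and depend continuously on a multiplier ranging over an open or closed subset of $\mathbb R^d$. By Theorem 4.2(ii), none of them is universal, however it depends on $r$. For $Z=\mathbb R$, Lemma 4.1 shows that each of them fails on some convex $C^\infty$ program (2).

**Example 7.3** Let $Y$ be a Banach space of functions on $Z$ that are continuous at $0$, with continuous point evaluations. Put $\rho(z,y,r):=y(z)-y(0)-r\sigma(z)$. If $Y$ is reflexive, Theorem 4.1 shows that some problem in $\mathcal P$ has no exact multiplier. This covers all reproducing kernel Hilbert spaces of continuous functions, including those that are uniformly dense in $C(Z)$ for compact $Z$.

For $Z=[-1,1]$, it also covers the Sobolev spaces $W^{1,s}$ with $1<s<\infty$. In contrast, the functions $\max\{0,1-|z|/\eta\}$, $0<\eta<1$, are bounded in $W^{1,1}$. Hence ($C_4$) holds for $s=1$, and that coupling is universal.
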